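# Private Nonlinear Computation for Noncolluding Coded Databases: Asymptotic Capacity for Two Classes of Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private computation, a user evaluates one of several candidate functions on $f$ messages while hiding its identity from each of $n$ noncolluding databases. When storage uses an $[n,k]$ linear code, the capacity for linear functions is known for the class of MDS-PIR capacity-achieving codes. For nonlinear functions, the known bounds are far apart. We prove two converse bounds that cover all protocols and all message lengths.

First, let the code belong to this class and have rate $1/2<k/n<1$. Suppose that every candidate is an aperiodic function of at most $r$ linear forms, and that a growing number of candidates use exactly $r$ forms, all jointly independent. We show that it is then asymptotically optimal to retrieve the $r$ forms privately and evaluate the function offline. In particular, for monomials of degree at most $g$ over any finite field, the capacity divided by the smallest candidate entropy tends to $(1-k/n)/g$ as $f\to\infty$.

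Second, for all polynomials of degree at most $g$, this normalized capacity tends to $1-k_g/n$, where $k_g$ is the dimension of the $g$-fold star-product of the code. Here the code must have a generator matrix over the prime field, both it and its star-product must be MDS-PIR capacity-achieving, and the encoder may vary between rows. Cyclic, Reed–Muller, and Reed–Solomon codes over prime fields qualify.

## I. Introduction

Private information retrieval (PIR) [1] lets a user download a message without telling the databases which one is wanted. Its capacity was found for replicated storage in [2] and for maximum distance separable (MDS) coded storage in [3]. The latter, called the MDS-PIR capacity, tends to $1-k/n$ as the number of messages grows. A wider class of codes attains the same value [4]. These are the *MDS-PIR capacity-achieving* codes.

Private computation (PC) [5], [6] replaces the wanted message by a function of the messages. With replication, every database can evaluate every candidate, and nonlinearity causes no asymptotic loss [5, Thm. 2]. Private monomial computation (PMC) for replicated storage is treated in [7]. With coding, a database sees only coded symbols, and nonlinear functions do not commute with the encoder.

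Obead, Lin, Rosnes, and Kliewer [8] determined the capacity of private linear computation for all MDS-PIR capacity-achieving codes and then turned to private polynomial computation (PPC) of degree $g$. Their schemes, like those of [9], [10], use Reed–Solomon (RS) codes and the star-product method of [12]. Zhu *et al.* [11] later reached the rate $1-(g(k-1)+1)/n$ by varying the Lagrange encoder between rows. All of these schemes need $n>g(k-1)+1$. For $g\ge2$ this excludes every storage rate above $1/2$, where [8] resorts to downloading all $f$ messages.

The converse in [8, Thm. 2], divided by the smallest candidate entropy, never falls below $1-k/n$, whatever the degree. Degree-dependent rate bounds are known in the related setting of homomorphic secret sharing when reconstruction is linear [13]. To our knowledge, no published converse shows that unrestricted PC protocols must pay for nonlinearity on coded storage.

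We obtain the following results.

- **General functions at high storage rate.** For MDS-PIR capacity-achieving codes with $1/2<k/n<1$, and many candidates that each depend aperiodically on their own $r$ linear forms, the optimal download per evaluation tends to $rn/(n-k)$ (Theorems 1 and 3). It depends neither on the degree nor on the entropy of the functions, and systematic encoding does not help. This settles the asymptotic PMC capacity for these codes (Corollary 1). The threshold $1/2$ cannot be lowered (Remark 1).
- **Polynomials at any storage rate.** For codes generated over the prime field, we bound the asymptotic PPC capacity through the $g$-fold star-product of the code (Theorem 2). If the code and its star-product are MDS-PIR capacity-achieving, a row-dependent systematic encoder meets the bound (Theorem 4). In particular, over prime fields the rate of [11] quoted above is asymptotically optimal.

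Theorem 1 is related to the fact that, in distributed source coding, computing a function can cost as much as sending its arguments [14]. It is also related to results on the optimality of linear sketches [15], [16]. Its proof adapts three known devices: the splitting behind Cauchy–Schwarz complexity [17], the entropy form of the regularity method [18], and conditionally independent copies as used in entropic sumset theory [19]. Theorem 2 combines the recursion of [2], [3] with Manners' theorem [20] on the true complexity of linear forms [21]. Its hard functions are the generalized inner products of [22], and it handles long messages through the multiplicativity of Gowers norms, as in [23].

Section II gives the model. Section III proves the converse bounds, and Section IV gives a matching scheme and the capacity results. Section V lists some values, and Section VI concludes.

## II. Preliminaries

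### A. Notation

Let $[a]=\{1,\dots,a\}$, and let $\mathbb F_q$ have characteristic $p$. Entropies are in $q$-ary units, and $A_J$ stands for $(A_j)_{j\in J}$. For a random variable $U$ in a finite group $\mathcal G$, the *deficiency* is
$$\delta(U)=\log_q|\mathcal G|-H(U),\qquad \delta(U\mid B)=\log_q|\mathcal G|-H(U\mid B).$$
A set of coordinates of a code is *independent* if the corresponding columns of a generator matrix are linearly independent. An *information set* is a maximal independent set.

### B. Problem Statement and System Model

The messages $W^{(1)},\dots,W^{(f)}$ are independent and uniform on $\mathbb F_q^L$, with $L=\beta k$. Let $\mathscr C$ be an $[n,k]$ linear code with no identically zero coordinate. An *encoder* is an $\mathbb F_q$-linear bijection $\mathbb F_q^L\to\mathscr C^\beta$, and the same encoder is applied to every message. The model of [8] is the case in which one generator matrix encodes all $\beta$ rows.

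The $f\beta$ codewords are the rows of an array $C$, which is uniform on the group $\mathcal A=\mathscr C^{f\beta}$. Database $j$ stores the column $C_j\in\mathcal G=\mathbb F_q^{f\beta}$.

The candidates are functions $\phi^{(1)},\dots,\phi^{(\mu)}:\mathbb F_q^f\to\mathbb F_q$. For a secret index $v$, the user wants
$$X^{(v)}=\bigl(\phi^{(v)}(W^{(1)}_l,\dots,W^{(f)}_l)\bigr)_{l\in[L]}.$$
The user draws discrete queries $Q^{(v)}_1,\dots,Q^{(v)}_n$ independently of the messages. Database $j$ returns $A_j^{(v)}$, a fixed function of its query and of $C_j$. A PC protocol satisfies two conditions.

- *Privacy:* for each $j$, the law of $Q_j^{(v)}$ does not depend on $v$.
- *Recovery:* $H(X^{(v)}\mid A^{(v)}_{[n]},Q^{(v)}_{[n]})=0$ for each $v$.

We measure the download by $D=\sum_jH(A^{(v)}_j\mid Q^{(v)}_j)$, which by privacy does not depend on $v$. It is at most $\sum_jH(A_j^{(v)})$, so our converses also apply to that cost. Our scheme has fixed-length answers.

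**Definition 1.** Let $H_{\min}=\min_vH(X^{(v)})/L$. The *rate* of a protocol is $LH_{\min}/D$. The *capacity* $\mathsf C_{\rm PC}$ is the supremum of the rates over message lengths, encoders, and protocols.

### C. Background

**Definition 2.** A function $\psi$ on $\mathbb F_q^r$ is *aperiodic* if $\psi(\cdot+u)\ne\psi$ for all $u\neq0$. A candidate has *linear rank* $r$ if it equals $\psi\circ\Lambda$, with $\psi$ aperiodic and $\Lambda:\mathbb F_q^f\to\mathbb F_q^r$ linear and onto. Such candidates are *linearly disjoint* if the rows of their matrices $\Lambda$, taken together, are linearly independent.

A function has a linear rank exactly when its periods form an $\mathbb F_q$-subspace. Over a prime field, every function therefore has one. Over any field, a monomial in $r$ distinct variables has linear rank $r$, because no nonzero translation preserves its support $(\mathbb F_q^*)^r$.

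The $g$-fold star-product $\mathscr C^{\star g}$ is the span of all coordinatewise products of $g$ codewords. We denote its dimension by $k_g$. If $\xi_1,\dots,\xi_n$ are the columns of a generator matrix of $\mathscr C$, then the matrix with columns $\xi_j^{\otimes g}$ has row space $\mathscr C^{\star g}$.

The Gowers norm of a complex function $F$ on a finite abelian group is given by
$$\|F\|_{U^g}^{2^g}=\mathbb E_{x,h_1,\dots,h_g}\,\partial_{h_1}\cdots\partial_{h_g}F(x),\qquad \partial_hF(x)=F(x+h)\overline{F(x)}.$$
It is nondecreasing in $g$ and multiplicative over functions of disjoint variables. The following result is used only for Theorem 2.

**Proposition 1** ([20, Thm. 1.1.5]). *For each prime $p$ and integer $\nu$ there is $\kappa=\kappa(p,\nu)>0$ with the following property. Let $\ell_0,\dots,\ell_e$, with $e\le\nu$, be linear forms over $\mathbb F_p$ whose $g$-th tensor powers are linearly independent. Let $F_0,\dots,F_e$ be functions of modulus at most $1$ on a finite $\mathbb F_p$-vector space. Then, for independent uniform variables $z=(z_0,z_1,\dots)$ in that space,*
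$$\Bigl|\mathbb E_z\prod_{i=0}^eF_i(\ell_i(z))\Bigr|\le\|F_0\|_{U^g}^{\kappa}.$$

### D. MDS-PIR Capacity-Achieving Codes

**Definition 3** ([4]). A code is *MDS-PIR capacity-achieving* if some nonempty list of its information sets covers every coordinate equally often.

This is equivalent to the matrix formulation in [8, Def. 5]. The class contains the MDS codes. It also contains every code with a transitive automorphism group, since one can list the images of one information set.

**Lemma 1.** *Let $\mathscr C$ be MDS-PIR capacity-achieving with $k/n>1/2$.*

1. *For each $j$ there are $c,c'\in\mathscr C$ with $c_j=c'_j=1$ and $c_ic'_i=0$ for all $i\neq j$.*
2. *There is a random independent set $T$, whose complement is always an information set, such that $\Pr[j\in T]=1-k/n$ for all $j$.*

The proof is in Appendix A.

## III. Converse Bounds

### A. Converse for High-Rate Codes

**Theorem 1.** *Let $\mathscr C$ be MDS-PIR capacity-achieving with $1/2<k/n<1$. Suppose that $M$ of the candidates have linear rank $r\ge1$ and are linearly disjoint. Then, for every message length and encoder, every PC protocol satisfies*
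$$\frac DL\ge\frac{rn}{n-k}-O\Bigl(\frac{\log\log M}{\log M}\Bigr)$$
*as $M\to\infty$. The implied constant depends only on $n$, $q$, and $r$.*

Each database can apply an invertible linear change of the messages to its own column. We may therefore assume that, for $v\in[M]$, candidate $v$ is an aperiodic function $\psi_v$ of the $v$-th of $M$ disjoint *blocks* of $r$ messages. For a column $U\in\mathcal G$, let $U^{(v)}\in\mathbb F_q^{r\beta}$ be its part in block $v$.

The proof has three steps. We attach to each database a noisy version of its column, given which the answers are nearly independent. We then show that the answers from a set $T$ as in Lemma 1 must serve many translates of the desired block at once, which forces them to be as long as the block. Finally, privacy supplies an index $v$ for which all error terms are small.

For a function $a$ on $\mathcal G$ and $\lambda>0$, define
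$$F_\lambda(a)=\min_U\bigl\{H(a(x)\mid x+U)+\lambda\,\delta(U)\bigr\},\tag{1}$$
where $x$ is uniform on $\mathcal G$ and $U\in\mathcal G$ is independent of $x$. The minimum exists by compactness. Taking $U$ uniform shows that $0\le F_\lambda(a)\le H(a(x))$. If a pair $(U,B)$ is independent of $x$, then averaging (1) over the values of $B$ gives
$$H(a(x)\mid x+U,B)\ge F_\lambda(a)-\lambda\,\delta(U\mid B).\tag{2}$$

For the next two lemmas, fix $\lambda$, an index $v\in[M]$, and a realization of the queries for $v$. Then $A_j=a_j(C_j)$ for fixed functions $a_j$. Let $U_j$ attain the minimum in $F_\lambda(a_j)$, with $C,U_1,\dots,U_n$ independent, and put $Y_j=C_j+U_j$.

Let $\pi:\mathcal A\to(\mathbb F_q^r)^L$ be the linear map that decodes block $v$, and put $w=\pi C$. The desired evaluation is $X=\Psi(w)$, where $\Psi$ applies $\psi_v$ in each of the $L$ positions. Define
$$\eta=\sum_j\bigl(F_\lambda(a_j)-F_{\lambda/n}(a_j)\bigr)+\lambda\Bigl(\sum_jH(A_j)+r\beta\Bigr),\qquad \zeta=\sum_j\delta\bigl(U_j^{(v)}\bigr).$$

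**Lemma 2.** *For every $J\subseteq[n]$, we have $I(A_J;A_{J^c},Y_{J^c},w\mid Y_J)\le\eta$.*

*Proof.* Put
$$I_j=H(A_j\mid Y_j)-H(A_j\mid A_{[n]\setminus\{j\}},Y_{[n]},w)\ge0.$$
By the chain rule, the mutual information in the lemma is at most $\sum_{j\in J}I_j$. It suffices to show that $\sum_{j=1}^nI_j\le\eta$.

Fix $j$ and take the row vectors $c,c'$ of Lemma 1. Generate the stored array as
$$C=C^0+yc+y'c',$$
where $y,y'$ are uniform columns and $C^0$ is uniform among the arrays of $\mathcal A$ whose $j$-th column is zero. These three variables are independent of each other and of $U_{[n]}$. Then $C$ is uniform and $C_j=y+y'$. Let
$$B=\bigl(C^0,\ (c_iy+U_i)_{i\in[n]},\ (A_i)_{i:\,c'_i=0},\ y^{(v)}\bigr).$$
The pair $(y,B)$ does not involve $y'$, so it is independent of $C_j$. The first two entries of $B$ carry at most $\sum_i\delta(U_i)$ units of information about $y$. Hence
$$\delta(y\mid B)=I(y;B)\le K:=\sum_i\delta(U_i)+\sum_iH(A_i)+r\beta.$$

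The pair $(y',B)$ determines $Y_{[n]}$ and $w$. It also determines $A_i$ for each $i\ne j$: either $c_i'=0$ and $A_i$ is listed in $B$, or $c_i=0$ and $C_i$ is a function of $(C^0,y')$. Applying (2) with $x=C_j$ and $U=-y$, we get
$$H(A_j\mid A_{[n]\setminus\{j\}},Y_{[n]},w)\ge H(A_j\mid y',B)\ge F_{\lambda/n}(a_j)-\frac\lambda nK.$$
On the other hand, $H(A_j\mid Y_j)=F_\lambda(a_j)-\lambda\delta(U_j)$. Subtract and sum over $j$. The terms $\delta(U_j)$ cancel, and the result is $\sum_jI_j\le\eta$. ∎

**Lemma 3.** *Let $T$ be an independent set whose complement $S$ is an information set. For every integer $t\ge1$,*
$$H(A_T)\ge(1-\gamma_t)rL-4rt(\eta+\zeta),\qquad\gamma_t=\log_q\bigl(1+q^{r+1}(1-q^{-r})^t\bigr).$$

*Proof.* Write $A=A_T$.

*1) Lifting the noise.* Let $N\in\mathcal A$ be the unique array with $N_S=U_S$. Using fresh randomness, let $E$ be uniform among the arrays of $\mathcal A$ with $E_T=U_T$. Such arrays exist because $T$ is independent. The arrays $C,N,E$ are independent, and
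$$\delta(\pi N)=\sum_{j\in S}\delta(U_j^{(v)})\le\zeta,\qquad\delta(\pi E)=\sum_{j\in T}\delta(U_j^{(v)})\le\zeta.\tag{3}$$

Put $V=C+N$ and $R=C+E$. Then $V$ is equivalent to $Y_S$. Given $(C,U_{[n]})$, the array $R$ is uniform subject to $R_T=Y_T$, so it amounts to $Y_T$ together with independent randomness. Recovery and Lemma 2, applied with $J=S$ and $J=T$, give
$$H(X\mid A,V)=I(X;A_S\mid A_T,Y_S)\le\eta,\qquad I(A;V,w\mid R)\le\eta.\tag{4}$$

*2) Resampling.* Draw $(C',E')$ from the conditional law of $(C,E)$ given $(A,R)$. Draw $(C'',N'',E'')$ from the conditional law of $(C,N,E)$ given $(V,w,R)$. Use fresh, independent randomness for the two draws. Almost surely,
$$A=(a_j(C'_j))_{j\in T},\quad R=C'+E'=C''+E'',\quad V=C''+N'',\quad w=\pi C''.$$

The variable $R$ is a function of $(C',E')$. It is independent of $(N'',E'')$, because $C''$ is uniform and independent of that pair. Data processing, conditionally on $R$, now yields
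$$I(C',E';N'',E'')=I(C',E';N'',E''\mid R)\le I(A;V,w\mid R)\le\eta.$$
Each of the pairs $(C',E')$ and $(N'',E'')$ has independent entries. Therefore
$$H(C')+H(E')+H(N'')+H(E'')-H(C',E',N'',E'')\le\eta.\tag{5}$$
In particular, any two disjoint subfamilies of these four variables have mutual information at most $\eta$.

Define
$$\Delta=E'-E''=C''-C',\qquad w'=\pi C',\qquad V'=C'+N'',\qquad Z=(A,V').$$
Then $V=V'+\Delta$ and $w=w'+\pi\Delta$, and $(Z,w')$ is a function of $(C',N'')$. We obtain
$$H\bigl(\Psi(w'+\pi\Delta)\mid Z,\Delta\bigr)\le H(X\mid A,V)\le\eta,\tag{6}$$
$$I(\Delta;Z,w')\le I(E',E'';C',N'')\le\eta,\tag{7}$$
$$\delta(\pi\Delta\mid Z,w')\le\delta(\pi E'\mid C',N'',E'')\le\zeta+\eta,\tag{8}$$
$$H(w'\mid V')=H(\pi N''\mid V')\ge rL-\zeta-\eta.\tag{9}$$
Here (6) uses (4), and (7)–(9) use (3) and (5). For (9) we also use
$$I(N'';V')=H(V')-H(C'\mid N'')\le I(C';N''),$$
which holds because $C'$ is uniform.

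*3) Many translates.* Given $(Z,w')$, draw $\Delta_1,\dots,\Delta_t$ independently from the conditional law of $\Delta$. Put $u_i=\pi\Delta_i$ and $X_i=\Psi(w'+u_i)$. Conditional independence and (6)–(8) give
$$H(X_{[t]}\mid Z,\Delta_{[t]})\le t\eta,\qquad I(w';\Delta_{[t]}\mid Z)\le t\eta,\qquad\delta(u_{[t]})\le t(\eta+\zeta).$$

Call a position $l\in[L]$ *bad* if $\{u_{1,l},\dots,u_{t,l}\}\neq\mathbb F_q^r$, and let $b$ be the number of bad positions. At any other position, $(u_{[t]},X_{[t]})$ lists $\psi_v(w'_l+u)$ for every $u$. This list determines $w'_l$ by aperiodicity. Hence $H(w'\mid u_{[t]},X_{[t]})\le r\,\mathbb E b$.

If $u_{[t]}$ were uniform, the positions would be bad independently, each with probability at most $q^r(1-q^{-r})^t$. The Gibbs variational inequality thus gives
$$\mathbb Eb\le\delta(u_{[t]})+\log_q\mathbb E_{\rm unif}\,q^{b}\le t(\eta+\zeta)+\gamma_tL.$$
Combining these estimates,
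$$H(w'\mid Z)\le2t\eta+rt(\eta+\zeta)+\gamma_trL.$$
Finally, $H(A)\ge I(w';A\mid V')=H(w'\mid V')-H(w'\mid Z)$. The lemma follows from (9) and $1+2t+rt\le4rt$. ∎

*Proof of Theorem 1.* For each $\lambda$ and each function $a$, fix one minimizing law in (1). The law of $U_j$ then depends only on $\lambda$, $j$, and the query sent to database $j$. Now let the queries be random. By privacy, the quantities
$$\Phi(\lambda)=\sum_j\mathbb EF_\lambda(a_j)\in[0,D]\qquad\text{and}\qquad\zeta_m=\sum_j\mathbb E\,\delta\bigl(U_j^{(m)}\bigr),\quad m\in[M],$$
do not depend on the requested index.

Let $s=\lfloor\frac13\log_nM\rfloor$, and assume $s\ge2$. By telescoping, some $\lambda=n^{-i}$ with $s\le i<2s$ satisfies $\Phi(\lambda)-\Phi(\lambda/n)\le D/s$. Fix this $\lambda$. Since $\lambda\le1/s$, we have $\mathbb E\eta\le(2D+rL)/s$ for every requested index.

The blocks are disjoint, so subadditivity of entropy gives
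$$\sum_m\delta(U_j^{(m)})\le\delta(U_j)\le F_\lambda(a_j)/\lambda.$$
Hence some $v\in[M]$ has $\zeta_v\le D/(\lambda M)\le D/s$. Let the user request this $v$, so that $\mathbb E\zeta=\zeta_v$. Average Lemma 3 over the queries and over the set $T$ of Lemma 1, using $H(A_T)\le\sum_{j\in T}H(A_j)$. This gives
$$\Bigl(1-\frac kn\Bigr)D\ge(1-\gamma_t)rL-\frac{4rt\,(3D+rL)}s.$$
We may assume $D\le rLn/(n-k)$, as otherwise there is nothing to prove. The choice $t=\lceil q^r\ln s\rceil$ gives $\gamma_t=O(1/s)$, and the theorem follows. ∎

### B. Converse for Polynomials

For $J\subseteq[n]$, let $\mathrm{rk}_g(J)$ be the dimension of the restriction of $\mathscr C^{\star g}$ to $J$. Put
$$\rho_g=\min_{J\ne\emptyset}\frac{\mathrm{rk}_g(J)}{|J|}.$$

**Theorem 2.** *Suppose that $\mathscr C$ has a generator matrix over $\mathbb F_p$. Fix $g\ge2$, and let the candidates be all nonconstant polynomial functions of degree at most $g$. Then*
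$$\limsup_{f\to\infty}\frac{\mathsf C_{\rm PC}}{H_{\min}}\le1-\rho_g.$$

In the proof, the noisy columns $Y_j$ are replaced by a richer kind of side information.

**Definition 4.** A *pattern* of size $e\ge0$ is a list of linear forms $\ell_1,\dots,\ell_e$ over $\mathbb F_p$, in a variable $x$ and a tuple $z$ of hidden variables, such that $x^{\otimes g},\ell_1^{\otimes g},\dots,\ell_e^{\otimes g}$ are linearly independent.

Let $x$ and the entries of $z$ be independent and uniform on a finite $\mathbb F_p$-vector space. An *observation* of $x$ is a tuple $B=(b_i(\ell_i(x,z)))_{i\in[e]}$, where the $\ell_i$ form a pattern and the $b_i$ are arbitrary functions. Its *size* is $e$, and its *cost* is the sum of the entropies of its entries.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be nonzero linear forms over $\mathbb F_p$ in variables $y$, and let $S\subseteq[n]$ be such that the $\xi_j^{\otimes g}$, $j\in S$, are linearly independent. For each $j\in[n]$, let $(\ell_{j,i}(x,z_j))_i$ be a pattern, where $y,z_1,\dots,z_n$ are disjoint tuples of variables. Then the $g$-th tensor powers of the forms $\xi_j$, $j\in S$, and of all the forms $\ell_{j,i}(\xi_j,z_j)$ are linearly independent.*

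**Lemma 5.** *There is $\sigma=\sigma(q,g)<1$ with the following property. Let $x$ be uniform on a finite $\mathbb F_q$-vector space, let $x_{l,a,i}$ be distinct coordinates of $x$ in some basis, and put*
$$X_l=\sum_{a=1}^h\prod_{i=1}^gx_{l,a,i},\qquad l\in[L].$$
*For $0<\theta\le1$, every observation $B$ of $x$ of size at most $\nu$ satisfies*
$$H(X\mid B)\ge(1-\gamma)L-\theta H(B),\qquad\gamma=\log_q\bigl(1+(q-1)\sigma^{\theta\kappa(p,\nu)h}\bigr).$$

These lemmas are proved in Appendices B and C.

*Proof of Theorem 2.* Fix an integer $M\ge1$ and $0<\varepsilon\le1$, and let $h=\lfloor f/(gM)\rfloor$. Choose $M$ disjoint blocks of $gh$ messages. For $v\in[M]$, let candidate $v$ be the sum of $h$ disjoint products of $g$ messages from block $v$, as in Lemma 5. Superscripts $\le m$ and $>m$ denote the part of an array or column inside and outside the first $m$ blocks. Put
$$\nu_0=0,\qquad\nu_{m+1}=n(\nu_m+1),\qquad\lambda_m=\varepsilon(n+1)^{-m}.$$
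Let $\gamma$ be the value in Lemma 5 for $\nu=\nu_M$ and $\theta=\lambda_M$.

For a function $a$ of a uniform column part $x\in\mathcal G^{>m}$, define
$$G_m(a)=\min_B\bigl\{H(a(x)\mid B)+\lambda_m\,\mathrm{cost}(B)\bigr\},$$
where $B$ ranges over the observations of $x$ of size at most $\nu_m$. At most $\nu_m$ hidden variables are needed, so this is a minimum over finitely many values.

Once the query to database $j$ and $C_j^{\le m}$ are fixed, its answer is a function $a_j$ of $C_j^{>m}$. Let $\Phi_{j,m}\ge0$ be the mean of $G_m(a_j)$ over that query and $C_j^{\le m}$. By privacy, it does not depend on the requested index. Put $\Phi_m=\sum_j\Phi_{j,m}$, so that $\Phi_0=D$.

Let $0\le m<M$, let the user request $v=m+1$, and let $S$ be an independent set of $\mathscr C^{\star g}$. Fix all queries and $C^{\le m}$. Let $B_j$ attain $G_m(a_j)$, with independent hidden variables for different $j$. Put
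$$B=B_{[n]},\qquad K=\sum_j\mathrm{cost}(B_j),\qquad d=\sum_jH(A_j).$$
Let $\Theta$ consist of block $m+1$ of $C$ and of all the hidden variables. The evaluation $X=X^{(m+1)}$ is determined by $A_{[n]}$, and also by $\Theta$. Therefore
$$\begin{aligned}\sum_jG_m(a_j)-\lambda_mK&\ge H(A_{[n]}\mid B)\\&=H(X\mid B)+H(A_{[n]}\mid B,X)\\&\ge H(X\mid B)+\sum_{j\in S}H(A_j\mid A_{S\setminus\{j\}},B,\Theta).\end{aligned}\tag{10}$$

To bound the first term, realize each hidden variable of $B_j$ as column $j$ of its own independent uniform array. Every entry of $B$ is then a function of a linear form in $C^{>m}$ and these arrays. Lemma 4, with all $\xi_j$ equal to one variable and with $\{1\}$ in place of $S$, shows that $B$ is an observation of $C^{>m}$. Its size is at most $\nu_M$, so Lemma 5 gives
$$H(X\mid B)\ge(1-\gamma)L-\lambda_MK.\tag{11}$$

To bound the other terms, fix $j\in S$ and a value of $\Theta$. We can write $C_i^{>m+1}=\xi_i(y)$, where $y$ consists of $k$ independent uniform columns and the forms $\xi_i$ are given by the generator matrix over $\mathbb F_p$. Change variables so that $\xi_j(y)$ is the first one. By Lemma 4, $(A_{S\setminus\{j\}},B)$ is now an observation of $C_j^{>m+1}$ of size at most $\nu_{m+1}$. Its cost, averaged over $\Theta$, is at most $K+d$. Hence
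$$H(A_j\mid A_{S\setminus\{j\}},B,\Theta)\ge\mathbb E_\Theta\,G_{m+1}(a_j^\Theta)-\lambda_{m+1}(K+d),\tag{12}$$
where $a_j^\Theta$ is $a_j$ with block $m+1$ of its argument fixed.

Insert (11) and (12) into (10). The terms in $K$ can be dropped, because $\lambda_m\ge\lambda_M+n\lambda_{m+1}$. Average over the queries and $C^{\le m}$, using $\mathbb Ed\le D$ and $n\lambda_{m+1}\le\varepsilon$. This gives
$$\Phi_m\ge(1-\gamma)L-\varepsilon D+\sum_{j\in S}\Phi_{j,m+1}.$$
By fact (E2) of Appendix A, we can choose $S$ at random with $\Pr[j\in S]=\rho_g$ for every $j$. Thus $\Phi_m\ge(1-\gamma)L-\varepsilon D+\rho_g\Phi_{m+1}$, and iteration yields
$$(1-\gamma)\frac LD\le\varepsilon+\Bigl(\sum_{m=0}^{M-1}\rho_g^m\Bigr)^{-1}.$$
The number $\gamma$ does not depend on $L$, the encoder, or the protocol, and it tends to $0$ as $f\to\infty$. Take this limit first, and then let $M\to\infty$ and $\varepsilon\to0$. ∎

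## IV. Private Computation From Coded Databases

### A. Query Generation, Recovery, and Privacy

One scheme meets both bounds. It is a variant of the star-product schemes of [9], [12], with information sets scheduled as in [4]. Let $C_{t,j}\in\mathbb F_q^f$ collect the symbols in row $t$ of all the encoded messages at database $j$.

**Lemma 6.** *Let $g\ge1$. Suppose that $\mathscr C$ and $\mathscr C^{\star g}$ are MDS-PIR capacity-achieving and that $k_g<n$. There are an integer $\beta$ and information sets $I_1,\dots,I_\beta$ of $\mathscr C$ such that, for any polynomial $\phi$ of degree at most $g$, the user can privately obtain $\phi(C_{t,j})$ for all $t\in[\beta]$ and $j\in I_t$ by downloading $Ln/(n-k_g)$ symbols.*

*Proof.* Repeat the lists in Definition 3 as needed. This gives information sets $I_t$ of $\mathscr C$, and complements $T_s$ of information sets of $\mathscr C^{\star g}$, such that every coordinate lies in exactly $e$ sets of each list, for some $e\ge1$. Then $L=en$, and there are $L/(n-k_g)$ sets $T_s$. For each $j$, fix a bijection $s\mapsto t(j,s)$ from $\{s:j\in T_s\}$ to $\{t:j\in I_t\}$.

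Let $\xi_j\in\mathbb F_q^k$ be the columns of a generator matrix. Since $\xi_j\neq0$, we can homogenize $\phi$ to a form $\phi_j$ of degree $g$ in $f+k$ variables with $\phi_j(y,\xi_j)=\phi(y)$.

For each pair $(s,t)$, the user draws an independent uniform form $P_{s,t}$ of degree $g$ in these variables. Database $j$ receives $P_{s,t}+\phi_j$ if $j\in T_s$ and $t=t(j,s)$, and it receives $P_{s,t}$ otherwise. Its query is uniform whatever $\phi$ is, which proves privacy.

For each $s$, database $j$ evaluates its $(s,t)$-th form at $(C_{t,j},\xi_j)$ and returns the sum over $t$. For fixed $s$, the contributions of the forms $P_{s,t}$ make up a codeword of $\mathscr C^{\star g}$. The user reads this codeword on the information set $T_s^c$ and subtracts it. What remains at $j\in T_s$ is $\phi(C_{t(j,s),j})$. Each $s$ costs $n$ symbols. ∎

### B. Capacity for High-Rate Codes

**Theorem 3.** *Let $\mathscr C$ be MDS-PIR capacity-achieving with $1/2<k/n<1$, and fix $r\ge1$. Suppose that every candidate has a linear rank of at most $r$, and that $M$ candidates have linear rank $r$ and are linearly disjoint. Then, as $M\to\infty$,*
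$$\frac{\mathsf C_{\rm PC}}{H_{\min}}=\frac1r\Bigl(1-\frac kn\Bigr)+O\Bigl(\frac{\log\log M}{\log M}\Bigr).$$
*The same holds if all rows must be encoded with one prescribed generator matrix.*

*Proof.* Apply Lemma 6 with $g=1$ to a linear form. Linear forms commute with every encoder, so the user learns each encoded row of the corresponding combination of messages on an information set, and can decode it. Run this protocol $r$ times independently, once for each row of $\Lambda$, padding with zero forms if necessary. Then apply $\psi$ offline. The download is $rLn/(n-k)$, and Theorem 1 gives the converse. ∎

**Corollary 1.** *Let $\mathscr C$ be as in Theorem 3, over any finite field, and let the candidates be the nonconstant monomials of degree at most $g$. Then*
$$\lim_{f\to\infty}\frac{\mathsf C_{\rm PC}}{H_{\min}}=\frac1g\Bigl(1-\frac kn\Bigr).$$

*Proof.* Every candidate has linear rank at most $g$, and there are $\lfloor f/g\rfloor$ products of $g$ distinct messages with disjoint supports. ∎

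**Remark 1.** For every $(n,k)$ with $n\ge2k$, the conclusion of Theorem 1 fails for RS codes. Take as candidates the quadratics $\sum_{a=1}^hy_az_a$ on disjoint blocks, which have linear rank $r=2h$. Lemma 6, with row $t$ stored systematically on $I_t$, gives $D/L=n/(n-2k+1)$. This is less than $rn/(n-k)$ whenever $r>k$.

### C. PPC Capacity

**Theorem 4.** *Fix $g\ge2$. Suppose that $\mathscr C$ has a generator matrix over $\mathbb F_p$, and that $\mathscr C$ and $\mathscr C^{\star g}$ are MDS-PIR capacity-achieving. Let the candidates be all nonconstant polynomial functions of degree at most $g$. Then*
$$\lim_{f\to\infty}\frac{\mathsf C_{\rm PC}}{H_{\min}}=1-\frac{k_g}n.$$
*If $k_g<n$, this value is achieved for every $f$ by a systematic encoder whose systematic positions vary between rows.*

*Proof.* An information set of $\mathscr C^{\star g}$ drawn from the list in Definition 3 meets $J$ in $|J|k_g/n$ coordinates on average. Hence $\mathrm{rk}_g(J)\ge|J|k_g/n$, with equality for $J=[n]$. So $\rho_g=k_g/n$, and Theorem 2 gives the converse.

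If $k_g<n$, store row $t$ of every message systematically on $I_t$. The values delivered by Lemma 6 are then exactly the $L$ desired evaluations. ∎

**Corollary 2.** *Over a prime field, Theorem 4 applies in the following cases.*

1. *All cyclic codes and all Reed–Muller codes.*
2. *RS codes, with $k_g=\min\{n,g(k-1)+1\}$.*
3. *The code of a uniformly random $k\times n$ generator matrix, with $k_g=\min\{n,\binom{k+g-1}g\}$. This holds with probability tending to $1$ as $p\to\infty$, for fixed $n$, $k$, and $g$.*

*Proof.* In the first case, a transitive permutation group preserves $\mathscr C$, and hence also $\mathscr C^{\star g}$. In the second, $\mathscr C^{\star g}$ is an RS code of the stated dimension [12].

In the third case, $\mathscr C^{\star g}$ is generated by the matrix whose $j$-th column lists the degree-$g$ monomials in the entries of $\xi_j$. Each minor of this matrix is a nonzero polynomial of degree at most $gn$, since the terms of its expansion are distinct monomials. The same is true for $g=1$. By the Schwartz–Zippel lemma, both codes are MDS of the stated dimensions with probability tending to $1$. ∎

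For RS codes with $0<n-k_g\le k$, the systematic schemes of [8], [9] reach $1-k_g/n$ asymptotically with a single generator matrix. By Theorem 2, they are asymptotically optimal in this range over prime fields.

## V. Numerical Results

The table compares the limit of $\mathsf C_{\rm PC}/H_{\min}$ with $1-k/n$, the value below which the normalized converse of [8] never falls. The last three rows use the encoder of Theorem 4.

| Storage code | Candidates | $1-k/n$ | Limit as $f\to\infty$ |
|---|---|---|---|
| Any $[14,10]$ MDS code | monomials, $g=2$ | $2/7$ | $1/7$ |
| Any $[14,10]$ MDS code | monomials, $g=3$ | $2/7$ | $2/21$ |
| Binary $[32,6]$ Reed–Muller code | polynomials, $g=2$ | $13/16$ | $1/2$ |
| $[20,5]$ RS code, prime field | polynomials, $g=2$ | $3/4$ | $11/20$ |
| Typical $[20,5]$ code, large prime field | polynomials, $g=2$ | $3/4$ | $1/4$ |

In the first two rows, the normalized rate achieved in [8] is $1/f$. The last two codes are both MDS and have the same capacity for linear functions, yet their capacities for quadratics differ.

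## VI. Conclusion

For MDS-PIR capacity-achieving codes with $1/2<k/n<1$ and many linearly disjoint candidates of bounded linear rank, private computation asymptotically costs as much as private retrieval of the arguments. For all polynomials of degree at most $g$, under the hypotheses of Theorem 4, the normalized asymptotic capacity is the MDS-PIR value $1-k/n$ with $k$ replaced by $k_g$.

We have not determined the capacity for finite $f$, or the PMC capacity at storage rates of at most $1/2$. Our proof of Theorem 2 needs a generator matrix over the prime field, and Theorem 4 does not in general give the capacity for a single prescribed generator matrix.

## Appendix A: Proof of Lemma 1

We use two theorems of Edmonds.

- **(E1)** [24] If a matroid satisfies $|J|\le2\,\mathrm{rk}(J)$ for all $J$, then its ground set is a union of two independent sets.
- **(E2)** [25] Let two matroids, possibly equal, share a ground set. If $x\ge0$ and $\sum_{j\in J}x_j\le\min\{\mathrm{rk}(J),\mathrm{rk}'(J)\}$ for all $J$, then $x$ is a convex combination of indicator vectors of common independent sets.

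Let $\mathrm{rk}$ be the rank function of the columns of a generator matrix of $\mathscr C$. Let $\mathrm{rk}^*$ be that of the dual matroid, whose bases are the complements of the information sets. If $I$ is drawn uniformly from the list in Definition 3, then
$$\mathrm{rk}(J)\ge\mathbb E|J\cap I|=\frac kn|J|,\qquad\mathrm{rk}^*(J)\ge\mathbb E|J\setminus I|=\Bigl(1-\frac kn\Bigr)|J|.\tag{13}$$

For the first claim, fix $j$ and let $j\notin J$. By (13), $|J|+1<2\,\mathrm{rk}(J\cup\{j\})$. Both sides are integers, so $|J|\le2(\mathrm{rk}(J\cup\{j\})-1)$. Apply (E1) to the matroid with $j$ contracted. It gives $[n]\setminus\{j\}=J_1\cup J_2$, where $J_1\cup\{j\}$ and $J_2\cup\{j\}$ are independent. Choose codewords $c$ and $c'$ that equal $1$ at $j$ and vanish on $J_1$ and $J_2$, respectively.

For the second claim, (13) and $k/n>1-k/n$ show that (E2) applies to the constant vector $1-k/n$ and the rank functions $\mathrm{rk}$ and $\mathrm{rk}^*$. We obtain a random common independent set $T$ with the required marginals. Its size is at most $n-k$ and has mean $n-k$. Hence $T$ is always a basis of the dual matroid. ∎

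## Appendix B: Proof of Lemma 4

Write a linear relation as $\tau+\sum_j\tau_j=0$. Here $\tau$ is a combination of the $\xi_j^{\otimes g}$, $j\in S$, and $\tau_j$ is a combination of the $\ell_{j,i}(\xi_j,z_j)^{\otimes g}$.

Setting variables to zero acts linearly on forms, and hence on tensors. Let $P_0$ set all of $z_1,\dots,z_n$ to zero, and let $P_j$ set all of them except $z_j$ to zero. Applying $P_j-P_0$ to the relation gives $\tau_j=P_0\tau_j$, which is a multiple of $\xi_j^{\otimes g}$.

The form $\xi_j$ and the variables $z_j$ are linearly independent. The definition of a pattern therefore forces every coefficient in $\tau_j$ to vanish. It follows that $\tau=0$, and its coefficients vanish by the choice of $S$. ∎

## Appendix C: Proof of Lemma 5

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The $g$-fold additive derivative of $y_1\cdots y_g$ is the permanent of the matrix of directions, which takes every value in $\mathbb F_q$. Hence
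$$\sigma=\max_{c\neq0}\|\chi(cy_1\cdots y_g)\|_{U^g}<1.$$
By multiplicativity, $\|\chi(c\cdot X)\|_{U^g}\le\sigma^{h|c|}$ for $c\in\mathbb F_q^L$, where $|c|$ is the Hamming weight.

Let $b$ be a value of $B$ with probability $P_b>0$. The indicator of $B=b$ is a product of $\{0,1\}$-valued functions of the forms in the pattern. Proposition 1 gives
$$\bigl|\mathbb E[\chi(c\cdot X)\mid B=b]\bigr|\le\min\{1,\sigma^{\kappa h|c|}/P_b\}\le\sigma^{\theta\kappa h|c|}P_b^{-\theta}.$$
By Fourier inversion, every value of $X$ has conditional probability at most
$$q^{-L}P_b^{-\theta}\sum_c\sigma^{\theta\kappa h|c|}=q^{-(1-\gamma)L}P_b^{-\theta}.$$
Thus $H(X\mid B=b)\ge(1-\gamma)L+\theta\log_qP_b$. Averaging over $b$ proves the lemma. ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. FOCS*, 1995.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

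[3] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] S. Kumar, H.-Y. Lin, E. Rosnes, and A. Graell i Amat, "Achieving maximum distance separable private information retrieval capacity with linear codes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] H. Sun and S. A. Jafar, "The capacity of private computation," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] M. Mirmohseni and M. A. Maddah-Ali, "Private function retrieval," arXiv:1711.04677.

[7] Y. Yakimenka, H.-Y. Lin, and E. Rosnes, "On the capacity of private monomial computation," arXiv:2001.06320.

[8] S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Private function computation for noncolluding coded databases," arXiv:2003.10007.

[9] D. Karpuk, "Private computation of systematically encoded data with colluding servers," arXiv:1801.02194.

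[10] N. Raviv and D. A. Karpuk, "Private polynomial computation from Lagrange encoding," arXiv:1812.04142.

[11] J. Zhu, Q. Yan, X. Tang, and S. Li, "Symmetric private polynomial computation from Lagrange encoding," arXiv:2010.09326.

[12] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[13] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," arXiv:2111.10126.

[14] T. S. Han and K. Kobayashi, "A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[15] S. Kannan, E. Mossel, and G. Yaroslavtsev, "Linear sketching over $\mathbb F_2$," arXiv:1611.01879.

[16] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," arXiv:1809.09063.

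[17] B. Green and T. Tao, "Linear equations in primes," *Ann. of Math.*, vol. 171, 2010.

[18] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, vol. 1, 2006.

[19] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[20] F. Manners, "True complexity and iterated Cauchy–Schwarz," arXiv:2109.05731.

[21] W. T. Gowers and J. Wolf, "The true complexity of a system of linear equations," arXiv:0711.0185.

[22] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[23] E. Viola and A. Wigderson, "Norms, XOR lemmas, and lower bounds for polynomials and protocols," *Theory Comput.*, vol. 4, 2008.

[24] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

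[25] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.
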